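# False Hierarchies from Censored Data: The Gambler's Fallacy and the Order of Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study agents who expect luck to reverse and who choose the order in which they search. Each agent meets two applicants from a population of $n$ groups, decides whom to interview first, and may stop after one interview. Agents learn about the groups from their predecessors. When the groups are identical and search is costly, any amount of the gambler's fallacy leads almost surely to a permanent strict ranking of all groups. Each of the $n!$ rankings has positive probability, although every group is sampled at a positive rate forever. Subsidizing the second interview overturns this result: beliefs and hiring rates almost surely become equal across groups. The hot-hand fallacy exchanges the two conclusions. The proofs rest on a potential function for misspecified learning from censored data.

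## 1 Introduction

A roulette player who has just watched a run of red often feels that black is due. This belief in reversals, the *gambler's fallacy*, also appears among professionals who evaluate cases in sequence (Chen, Moskowitz, and Shue, 2016). He (2022) shows that it distorts what people learn from search. A searcher examines a second option only after a disappointing first one. She therefore expects a rebound, and she blames its absence on the pool that the second option came from. In the long run, society judges the first pool correctly and underrates the second.

In He's model, the calendar decides which pool comes first. But searchers often choose the order themselves, on the basis of what they believe. What does society learn when its own beliefs determine who occupies the underrated position?

Consider managers who each receive two applications for one job. Applicants carry a visible label, such as the school they attended, and all labels have the same distribution of quality. Interviews are costly, so a manager starts with the applicant whose label she rates more highly. If chance puts one label slightly behind another, its members are interviewed second more often. They are then more often expected to deliver a rebound, and their ordinary performance counts against the label.

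My main result is that this feedback always prevails. For any number of groups, any population shares, any Gaussian prior, and any positive amount of the bias, beliefs converge almost surely and the limit ranks all groups strictly. Every ranking occurs with positive probability. Equal treatment is a steady state, but society reaches it with probability zero. The result continues to hold when the true means differ slightly, so the permanent ranking can be the exact reverse of the true one.

The hierarchy needs no prejudice, since the managers' error concerns luck and makes no reference to groups. It does not come from a lack of data, since every group is interviewed in a positive fraction of rounds. And it does not need a large bias. As the bias shrinks, the gaps in beliefs vanish but the gaps in hiring do not, because a tiny difference in beliefs decides who is seen first.

The same mechanism suggests a remedy. When the second interview is subsidized, a manager prefers to save the more promising applicant for last. The distortion then falls on whichever group is ahead, and beliefs almost surely become equal across groups. The policy requires no knowledge of who is favored.

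Section 2 describes the model and Section 3 studies its steady states. Section 4 contains the results on learning. Section 5 reviews related work and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Model

### 2.1 The Objective Environment

There are $n\ge2$ groups with population shares $p_i>0$ and mean qualities $\mu_i^\bullet$. In each round, two applicants are drawn independently from the population. The agent sees their groups and picks one to interview first. If she starts with group $i$ and leaves group $j$ for second, the qualities are independent draws $X_1\sim\mathcal N(\mu_i^\bullet,1)$ and $X_2\sim\mathcal N(\mu_j^\bullet,1)$. The case $i=j$ is allowed.

The rest of the stage game is taken from He (2022). After seeing $X_1$, the agent may hire the first applicant and receive $X_1$. Or she may pay $\kappa\in\mathbb R$ to see $X_2$, in which case the first applicant remains available with probability $q\in[0,1)$. Continuing thus yields $q\max(X_1,X_2)+(1-q)X_2-\kappa$. Her *history* records the ordered pair of groups, $X_1$, and, only if she continued, $X_2$.

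Groups are *identical* if their means coincide, and I then normalize $\mu^\bullet=0$. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

### 2.2 The Correlational Mistake

Agents do not know the means. Given means $\mu\in\mathbb R^n$, they believe
$$X_1\sim\mathcal N(\mu_i,1),\qquad X_2\mid X_1\sim\mathcal N\big(\mu_j-\gamma(X_1-\mu_i),1\big)$$
for a fixed $\gamma>-1$. The case $\gamma>0$ is the gambler's fallacy in the form used by Rabin and Vayanos (2010) and He (2022). The case $\gamma<0$ is a hot-hand fallacy.

### 2.3 The Steady State

An *order rule* $a$ gives the probability $a_{ij}$ that group $i$ goes first when it meets group $j$, with $a_{ij}+a_{ji}=1$. In particular $a_{ii}=1/2$. A *ranking* is a strict total order $\succ$ on the groups. I identify it with the order rule that has $a_{ij}=1$ whenever $i\succ j$.

**Definition 1.** A *steady state* is a belief $\mu\in\mathbb R^n$, an order rule, and a stopping strategy for each ordered pair of groups, such that (i) this behavior is optimal under $\mu$, and (ii) $\mu$ maximizes the expected log-likelihood of the histories that this behavior truly generates.

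This is a Berk-Nash equilibrium (Esponda and Pouzo, 2016).

### 2.4 Discussion of Assumptions

Because two applicants sometimes share a group, even the least favored group is regularly observed in the first position, where there is no censoring. This rules out the familiar trap in which a group is misjudged because nobody samples it. Agents also understand how their data are selected. Their only error is the value of $\gamma$.

## 3 Steady-State Results

### 3.1 Whom to Interview First

If the agent expects $X_2$ to exceed the observed $X_1$ by $d$, her gain from continuing is $g(d)-\kappa$, where $g(d):=q\,\mathbb E(d+Z)^++(1-q)d$. Let
$$k:=g^{-1}(\kappa),\qquad z(y):=\frac{y-k}{1+\gamma}.$$
An agent with belief $\mu$ who sees $i$ before $j$ continues exactly when $X_1<z(\gamma\mu_i+\mu_j)$. If she thinks the two groups are equally good, she expects to hire the second applicant with probability
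$$h:=\mathbb E\Big[\mathbf 1\{Z<z(0)\}\big(1-q+q\Phi(-(1+\gamma)Z)\big)\Big].$$

Call search *costly* if $h<1/2$. This holds for every $\gamma$ when $\kappa>q/\sqrt{2\pi}$. Call search *free* if $\kappa\le0$ and $(q,\kappa)\neq(0,0)$. I assume throughout that one of these cases applies. Without recall they are simply $\kappa>0$ and $\kappa<0$.

**Lemma 1.** *Suppose $\mu_i>\mu_j$. If search is costly, it is strictly optimal to interview $i$ first. If search is free, it is strictly optimal to interview $j$ first, and $h>1/2$.*

Long-run outcomes depend on how this order combines with the direction of the bias. I name the environments as follows.

| | Costly search | Free search |
|---|---|---|
| Gambler's fallacy, $\gamma>0$ | reinforcing | equalizing |
| Hot-hand fallacy, $\gamma<0$ | equalizing | reinforcing |

### 3.2 A Potential Function

The index $\gamma\mu_i+\mu_j$ plays two roles. It determines the cutoff, and it is the only combination of the means that enters the likelihood of $X_2$. This coincidence makes the feedback between beliefs and censoring a gradient system. Define
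$$R_{ij}(y):=(y-\gamma\mu_i^\bullet-\mu_j^\bullet)\,\Phi(z(y)-\mu_i^\bullet)+\gamma\,\phi(z(y)-\mu_i^\bullet),$$
$$W_a^\bullet(\mu):=2\sum_{i,j}p_ip_ja_{ij}\left[\frac{(\mu_i-\mu_i^\bullet)^2}{2}+\int_0^{\gamma\mu_i+\mu_j}R_{ij}(y)\,dy\right].$$
The *score* of a history is the gradient of its log-likelihood in $\mu$.

**Proposition 1.** *Under the order rule $a$ and the cutoffs that are optimal for $\mu$, the expected score at $\mu$ is $-\nabla W_a^\bullet(\mu)$. The pair $(\mu,a)$ is part of a steady state if and only if $a$ is optimal at $\mu$ and $\nabla W_a^\bullet(\mu)=0$.*

For identical groups I write $W_a$ for $W_a^\bullet$. All the $R_{ij}$ then equal
$$R(y):=y\,\Phi(z(y))+\gamma\,\phi(z(y)).$$
Exchanging the positions of two groups with the same perceived mean does not change $W_a$. So we obtain a single continuous function by setting $W(\mu):=W_a(\mu)$ for any $a$ that is optimal at $\mu$.

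The function $W$ has kinks where two groups are tied. At a tie at level $x$, the kink is governed by
$$K(x):=-x+(1-\gamma)R((1+\gamma)x),$$
the amount by which a group's expected score in the first position exceeds its expected score in the second.

### 3.3 Hierarchy and Equality

With identical groups there is always an egalitarian steady state. Agents toss a coin for the order and assign every group the mean $\mu^e$, the unique root of
$$Q(x):=x+(1+\gamma)R((1+\gamma)x).$$
In reinforcing environments there are many others.

**Proposition 2.** *Suppose groups are identical and the environment is reinforcing.*

*(i) In every steady state, $\gamma K(\mu_i)>0$ for all $i$.*

*(ii) Every ranking is the order rule of some steady state. In any such steady state, the $n$ perceived means are distinct.*

*(iii) If $\gamma>0$, then in every steady state all groups are underrated. In every pairing, the applicant placed second is hired with true probability less than $h<1/2$.*

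Part (i) is the main step. The function $K$ takes both signs, so going first does not help a group's reputation at arbitrary beliefs. But under the gambler's fallacy it does help at every steady state, including those in which some groups are tied and agents randomize.

**Proposition 3.** *Suppose groups are identical and the environment is equalizing. The only steady-state belief is $(\mu^e,\dots,\mu^e)$.*

## 4 Convergence to a Steady State

One agent arrives in each round $t=1,2,\dots$. The first has an arbitrary nondegenerate Gaussian prior on $\mathbb R^n$. Each agent chooses an order and a stopping strategy to maximize her own expected payoff, taking her uncertainty about the means into account and resolving indifference by any pure rule. She then applies Bayes' rule to her history and hands the posterior to the next agent. The posterior after round $t$ is Gaussian, with mean $\hat\mu_t$ and covariance $V_t\to0$.

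**Proposition 4.** *Suppose the environment is reinforcing. There is $\epsilon>0$ such that the following hold for every prior whenever $|\mu^\bullet|<\epsilon$, and in particular for identical groups.*

*(i) Almost surely, all agents from some round onward follow one ranking, and $\hat\mu_t$ converges to a steady-state belief for that ranking with $n$ distinct coordinates.*

*(ii) Each of the $n!$ rankings is the final ranking with positive probability.*

**Proposition 5.** *Suppose groups are identical and the environment is equalizing. For every prior, almost surely $\hat\mu_t\to(\mu^e,\dots,\mu^e)$. The applicants of each group are interviewed first with long-run frequency $1/2$ and hired with long-run frequency $1/2$.*

Both results allow any Gaussian prior, so they apply after any finite history. Under the gambler's fallacy, a permanent subsidy that makes search free dissolves a hierarchy however long it has stood. If the subsidy is withdrawn, some hierarchy returns with probability one.

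The last result compares a small bias with no bias. Let $u_i:=p_1+\dots+p_{i-1}+p_i/2$ be the probability that a member of group $i$ goes second under the ranking $1\succ\dots\succ n$, and let
$$b_i:=\frac{u_i\,\phi(k)}{1-u_i\Phi(k)}.$$

**Proposition 6.** *Suppose $\kappa>q/\sqrt{2\pi}$.*

*(i) If $\gamma=0$ and groups are identical, then almost surely $\hat\mu_t\to0$ and no ranking is followed from some round onward.*

*(ii) Fix $\theta\in\mathbb R^n$ with $\theta_i-b_i$ strictly decreasing in $i$, and let $\mu^\bullet=\gamma\theta$. For all small $\gamma>0$, with positive probability the final ranking is $1\succ\dots\succ n$ and $\hat\mu_{i,t}\to\mu_i^\bullet-\gamma b_i+O(\gamma^2)$.*

To first order, then, group $i+1$ can stay below group $i$ despite a true advantage of up to $\gamma(b_{i+1}-b_i)$. With two groups, this margin is larger when the disfavored group is a smaller minority.

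**Example 1.** Let groups be identical, $q=0$, and $\kappa=1/2$. For any $0<\gamma\le0.1$ we have $h=\Phi(-1/(2+2\gamma))<1/3$. By Propositions 2 and 4, in the long run the higher-ranked of two applicants gets the job more than twice as often as the lower-ranked one. This is true however small $\gamma$ is.

### 4.1 Proof Outline for Proposition 4

By Proposition 1, the posterior mean performs a noisy gradient descent on $W$, with $V_t$ as a matrix of step sizes. Although $V_t$ depends on all past behavior, it is positive definite, so $W$ falls on average. This brings beliefs close to the set of steady states.

It remains to exclude steady states with ties. By Proposition 2(i), the kinks of $W$ near these points are concave, and no ranking makes the gradient vanish there. If beliefs stayed nearby, $W$ would fall by order $1/t$ in each round in which the agent follows a ranking, and so would diverge. One complication is that an uncertain agent's preferences over orders need not be transitive, and a cyclic order rule can have zero gradient. I show that noise restores transitivity often enough.

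Once the ranking is fixed, beliefs descend an analytic function and therefore converge. Finally, the region of beliefs that supports each ranking contains a well of $W$, which traps beliefs with positive probability.

## 5 Related Theoretical Literature

The closest paper is He (2022), from which I take the stage game and the observation that censoring turns the gambler's fallacy into pessimism about later draws. It builds on Rabin (2002) and Rabin and Vayanos (2010). There the order is fixed, and a contraction argument gives convergence to a unique steady state. Here a reinforcing environment has at least $n!+1$ steady states, and the issue is which of them learning selects.

Discrimination between identical groups can arise from workers' investment incentives (Coate and Loury, 1993) or from employers who stop sampling a group (Lepage, 2020; Komiyama and Noda, 2020). Neither force is present here. Echenique and Li (2025) study misspecified learning that starts from a dogmatic stereotype, and prove convergence to stable equilibria. In my model the misspecification treats all groups alike and the stereotype is an outcome. Search orders can also be self-fulfilling through sellers' prices (Armstrong, 2017). Jehiel and Satpathy (2024) find a related contrast between multiple strict orderings and persistent indifference for a learner who pools unlike alternatives into categories.

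Heidhues, Kőszegi, and Strack (2021) use stochastic approximation to prove convergence of misspecified Gaussian learning in one dimension. Other general results include Esponda, Pouzo, and Yamamoto (2021), Fudenberg, Lanzani, and Strack (2021), and Frick, Iijima, and Ishii (2023). To my knowledge, none yields global convergence in the present setting, which has many parameters, a continuum of actions, discontinuous best responses, and many equilibria. Analytis, Gelastopoulos, and Stojic (2019) show that rankings settle in random walks whose increments depend only on the current ranking and are assumed to reinforce it. Here increments also depend on the levels of beliefs and on $V_t$, and reinforcement has to be derived.

Two steps in the Appendix adapt known methods. Lemma A.4 follows the limiting-trajectory approach of Benaïm, Hofbauer, and Sorin (2005) and Davis et al. (2020). Lemma A.5 follows Absil, Mahony, and Andrews (2005) and Tadić (2015).

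## 6 Concluding Remarks

When searchers choose their own order, a mistake about luck becomes a lasting belief that identical groups differ. Whether this happens depends on the direction of the mistake and on the cost of a second look.

Several questions remain open. I prove global convergence only for identical or nearly identical groups. With large true differences, each ranking still has a potential, but these potentials need not fit together continuously. I do not show that a ranking supports only one steady-state belief. And when $q>0$, the analysis leaves out the small positive costs for which $h\ge1/2$.

# Appendix

## A1 Proofs

### A1.1 Proof of Lemma 1

Let $H:=(g-\kappa)^+$, $s:=1+\gamma$, and $\Delta:=\mu_i-\mu_j$. Starting with $i$ is worth $\mu_i+\mathbb EH(-\Delta-sZ)$. The advantage of starting with $i$ is therefore $\Gamma(\Delta)=\mathbb EJ(\Delta+sZ)$, where $J(x):=x+H(-x)-H(x)$. Also $\Gamma'(0)=1-2\mathbb EH'(sZ)=1-2h$. Since $J$ is odd,
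$$\Gamma(\Delta)=\frac2s\,e^{-\Delta^2/2s^2}\int_0^\infty J(x)\sinh(x\Delta/s^2)\,\phi(x/s)\,dx.$$

For $0<x<|k|$, we have $J(x)=x$ if $k>0$ and $J(x)=-(1-q)x$ if $k<0$. For $x>|k|$, we have $J(x)=\kappa-q\mathbb E(Z-x)^+$, which is nondecreasing. As $J$ is continuous, it changes sign at most once on $(0,\infty)$, and only from negative to positive.

If search is free, then $k<0$ and $J\le0$ on $(0,\infty)$, strictly near zero. So $\Gamma(\Delta)<0$ for $\Delta>0$, and $\Gamma'(0)<0$.

If search is costly, $\Gamma'(0)>0$ says that $\int_0^\infty J(x)\,x\,\phi(x/s)\,dx>0$. Given the sign pattern of $J$, the integral stays positive when its integrand is multiplied by the positive increasing function $\sinh(x\Delta/s^2)/x$. So $\Gamma(\Delta)>0$. ∎

### A1.2 Proof of Proposition 1

Let $e_i$ be the $i$th unit vector and $v:=\gamma e_i+e_j$. When $i$ precedes $j$, the score is
$$e_i(X_1-\mu_i)+\mathbf 1\{\text{continue}\}\,v\,(X_2+\gamma X_1-v\cdot\mu).\tag{1}$$
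Since $\mathbb E[Z\mathbf 1\{Z<c\}]=-\phi(c)$, its expectation under the cutoff $z(v\cdot\mu)$ is $-e_i(\mu_i-\mu_i^\bullet)-vR_{ij}(v\cdot\mu)$. The ordered pair $(i,j)$ has probability $2p_ip_ja_{ij}$, which gives the first claim.

For fixed behavior, the expected log-likelihood is a strictly concave quadratic, because each group goes first with positive probability. It is maximized exactly where the expected score vanishes. ∎

### A1.3 Proof of Proposition 2

**Lemma A.1.** *Let $\gamma\neq0$.*

*(a) $R$ has a unique root $y_0$, and $\gamma y_0<0$. It is negative below $y_0$, and positive and strictly increasing above $y_0$.*

*(b) $Q$ has a unique root $\mu^e$, and is negative below it and positive above it. Both $-\mu^e$ and $R((1+\gamma)\mu^e)$ have the sign of $\gamma$.*

*(c) If $\gamma>0$, then $R$ is log-concave on $(y_0,0]$.*

*Proof.* (a) Write $R(y)=\Phi(z(y))[y+\gamma\lambda(z(y))]$ with $\lambda:=\phi/\Phi$. Since $-1<\lambda'<0$, the bracket has slope at least $\min\{1,1/(1+\gamma)\}$. It has the sign of $\gamma$ at $y=0$.

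(b) Viewed as a function of $z$, $R$ has derivatives
$$R_z=(1+\gamma)\Phi(z)+(z+k)\phi(z),\qquad R_{zz}=\big(2+\gamma-z(z+k)\big)\phi(z).$$
If $\gamma>0$, then $Q<0$ for $(1+\gamma)x\le y_0$, $Q$ increases strictly thereafter, and $Q(0)>0$. If $\gamma<0$, then $Q<0$ for $x\le0$ and $Q\to\infty$ as $x\to\infty$. For $x>0$ and $z=z((1+\gamma)x)$ we have $z+k=(1+\gamma)x-\gamma z$, so $Q'=1+(1+\gamma)R_z\ge1-|z|\phi(z)>0$. In both cases $R((1+\gamma)\mu^e)=-\mu^e/(1+\gamma)$.

(c) The quadratic in $R_{zz}$ is positive exactly on an interval $(z_-,z_+)$. This interval contains $0$ and $-k$, hence also $z(0)$. So on $(-\infty,z_+)$, the function $R_{zz}$ is first negative, and then positive and log-concave.

This shape passes from a function $f$ to its integral from $-\infty$. Indeed, to the right of the root $z_0$ of $f$, the integral equals $F-c$ with $c>0$ and $F(z)=\int_{z_0}^zf$. Integrals of this form preserve log-concavity, and $u\mapsto\log(e^u-c)$ is increasing and concave, so $F-c$ is log-concave where it is positive. Apply this twice, noting that $R_z$ and $R$ vanish at $-\infty$. ∎

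Put $A(x,x'):=x+\gamma R(\gamma x+x')$. Then $\partial_iW_a=2p_iG_i$, where
$$G_i:=\sum_jp_j\big[a_{ij}A(\mu_i,\mu_j)+a_{ji}R(\gamma\mu_j+\mu_i)\big].$$
Call the set of groups with $\mu_i=x$ the *class* at level $x$, and let $P_x$ be its total share. If $a$ is optimal at $\mu$, the share-weighted average of $G_i$ over this class is the left side of
$$\frac{P_x}{2}Q(x)+\sum_{j\text{ after the class}}p_jA(x,\mu_j)+\sum_{j\text{ before the class}}p_jR(\gamma\mu_j+x)=0.\tag{2}$$
If ties are broken by a fair coin, each $G_i$ in the class equals this average. Hence $\mu$ is a steady-state belief if and only if (2) holds for every class. Let $M$ and $m$ be the highest and lowest levels of such a belief.

**Part (i) with $\gamma>0$ and costly search.** If $m=M$, then $M=\mu^e<0$ and $K(M)=-2M/(1+\gamma)>0$. So let $m<M$.

We must have $\gamma M+m>y_0$. Otherwise, in (2) for the lowest class, $Q(m)$ would be negative and all other terms nonpositive. It follows that every value of $R$ in (2) for the highest class is positive, which forces $M<0$. With $z=z((1+\gamma)x)$,
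$$K(x)=-x\big[1-(1-\gamma^2)\Phi(z)\big]+\gamma(1-\gamma)\phi(z).\tag{3}$$
If $\gamma\le1$, this is positive for all $x<0$ and we are done.

Let $\gamma>1$ and $R_0:=R((1+\gamma)M)>0$. By Lemma A.1(a), $K(x)\ge K(M)$ for $x\le M$. Suppose for contradiction that $K(M)\le0$, that is, $-M\le(\gamma-1)R_0$.

Let $x$ be the second-highest level, $d:=M-x$, and $\sigma:=R(\gamma M+x)/R_0\in(0,1)$. For $y_0<y\le(1+\gamma)M$ we have $R(y-\gamma d)\le\sigma R(y)$. This is trivial if $y-\gamma d\le y_0$. Otherwise $R(y-\gamma d)\le R(y-d)\le\sigma R(y)$ by monotonicity and log-concavity. In particular,
$$R(\gamma x+\mu_j)\le\sigma R(\gamma M+\mu_j)\quad\text{whenever }\mu_j\le x.$$
Multiply (2) at level $M$ by $\sigma$, and compare the coefficient of each $p_j$ with its coefficient in (2) at level $x$.

- If $\mu_j=M$, then $\sigma Q(M)/2\ge\sigma R_0=R(\gamma M+x)$.
- If $\mu_j<x$, then $\sigma A(M,\mu_j)>A(x,\mu_j)$, since $\sigma M>x$.
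- If $\mu_j=x$, then $R((1+\gamma)x)\le\sigma^2R_0$, and so
$$\sigma A(M,x)-\tfrac12Q(x)>(\sigma-\tfrac12)M+\tfrac12(\gamma-1)\sigma^2R_0\ge-\tfrac12M(1-\sigma)^2>0.$$

Summing with weights $p_j$ gives $0>0$, a contradiction.

**Part (i) with $\gamma<0$ and free search.** Write $b:=-\gamma\in(0,1)$. By (3), $K(x)<0$ for $x\ge0$, so assume $u:=-m>0$.

The lowest class goes first and $Q(m)<0$, so (2) gives some $\mu_j>m$ with $A(m,\mu_j)>0$. With $y:=\gamma m+\mu_j>(1-b)m$, this says
$$u<-bR(y)\le b(1-b)u+b^2\phi(z(y)).$$
Free search implies $z(0)>0$. Also $z(y)>z(0)-u$, so $\phi(z(y))\le\phi(w)$ for $w:=(z(0)-u)^+$. Since $1-b+b^2\ge\max\{b^2,3/4\}$, we get $u<\min\{1,4b^2/3\}\,\phi(w)$.

For $x\in[m,0)$, the point $z=z(0)+x$ in (3) satisfies $|z|\le w+u$. Therefore
$$\phi(z)\ge\phi(w)\,e^{-w\phi(w)-\phi(0)^2/2}\ge\phi(w)\,e^{-\phi(1)-1/(4\pi)}>\tfrac23\phi(w).$$
By (3), $K(x)\le u-2b^2\phi(z)<0$.

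**Part (ii).** Suppose $\succ$ is optimal at $\mu$, and $i\succ j$ are adjacent groups tied at level $x$. The sums $G_i$ and $G_j$ differ only in the terms indexed by $i$ and $j$, and
$$G_j-G_i=\tfrac12(p_i+p_j)K(x).\tag{4}$$
By part (i), this is nonzero at any steady-state belief. So a steady state whose order rule is a ranking has no ties.

Let $D_\succ$ be the open set of beliefs at which $\succ$ is the only optimal order rule. The function $y\mapsto\int_0^yR$ is bounded below, so $W_\succ(\mu)\ge\sum_ip_i^2\mu_i^2/2-\text{const}$. Hence $W_\succ$ attains its minimum on the closure of $D_\succ$.

At a minimizer, each class can be shifted slightly in either direction. So (2) holds and part (i) applies. Suppose some class has several members. By (4), $\gamma G_i$ increases strictly as we move down the ranking within the class, and its weighted average is zero. The first member therefore has $\gamma G_i<0$. Raising its coordinate if $\gamma>0$, or lowering it if $\gamma<0$, keeps $\succ$ optimal and reduces $W_\succ$. This is impossible. So *every minimizer lies in $D_\succ$*, and it is a steady-state belief.

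**Part (iii).** We showed $M<0$, so every cutoff is below $z(0)$. The second applicant is thus hired with probability less than $\mathbb E[\mathbf 1\{Z<z(0)\}(1-q+q\Phi(-Z))]$. This is at most $h$, because $\Phi(-(1+\gamma)x)-\Phi(-x)$ is odd in $x$ and positive for $x<0$. ∎

### A1.4 Proof of Proposition 3

If $m=M$, then (2) gives $M=\mu^e$. Suppose $m<M$.

Let $\gamma>0$ with free search, so that lower classes go first. If $m\ge\mu^e$, all terms of (2) at level $M$ are positive. So $m<\mu^e<0$. Then (2) at level $m$ requires $A(m,\mu_j)>0$ for some $j$, which implies $\gamma m+M>y_0$ and $A(m,M)>0$. All terms in the last sum of (2) at level $M$ are now positive, so $Q(M)<0$ and $M<\mu^e$. But then
$$0<A(m,M)<A(\mu^e,\mu^e)=-R((1+\gamma)\mu^e)<0.$$

Let $\gamma<0$ with costly search. If $m\le\mu^e$, then $\gamma\mu_j+m\le(1+\gamma)\mu^e<y_0$ for all $j$, and the left side of (2) at level $m$ is negative. So $M>m>\mu^e>0$ and $Q(M)>0$. Since $R(y)\le y^+$, we have $A(M,\mu_j)\ge(1+\gamma)M>0$ for all $j$. This contradicts (2) at level $M$. ∎

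### A1.5 Proof of Proposition 4

Assume $|\mu^\bullet|\le1$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on $\mu^\bullet$ or on the prior. Let $\mathcal F_t$ be generated by the first $t$ rounds, and let $a_t$ be the order rule of agent $t+1$. Lemmas A.2–A.6 do not require a reinforcing environment.

#### A1.5.1 Preliminary Results

**Lemma A.2.** *There is $\beta\in\mathbb R$ with the following property. Consider a belief $\mathcal N(\hat\mu,V)$ with $\hat\mu$ in a fixed bounded set and $|V|$ small, and put $\nu_i:=\hat\mu_i+\beta V_{ii}$. The optimal cutoffs are $z(\gamma\hat\mu_i+\hat\mu_j)+O(|V|)$. Whenever $|\nu_i-\nu_j|>C|V|^2$, the agent orders $i$ and $j$ as she would under the point belief $\nu$.*

*Proof.* Let $\Delta:=\hat\mu_i-\hat\mu_j$. Under the agent's predictive distribution, $X_2-X_1$ given $X_1$ is normal with mean $-\Delta-s(X_1-\hat\mu_i)$ and standard deviation $\tau$. Here $s$ and $\tau$ are smooth in $(V_{ii},V_{jj},V_{ij})$, and equal $1+\gamma$ and $1$ at $V=0$. Replacing $Z$ by $\tau Z$ in $g$ gives $g_\tau$ and $k_\tau$, both smooth in $\tau$. The agent continues when the conditional mean exceeds $k_\tau$, which gives the cutoffs.

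Her payoff is $\hat\mu_i$ plus the integral of $g_\tau-\kappa$ over $(k_\tau,\infty)$ against $\mathcal N(-\Delta,s^2(1+V_{ii}))$. So the advantage $\Gamma$ of starting with $i$ is smooth in $(\Delta,V_{ii},V_{jj},V_{ij})$. It changes sign when $i$ and $j$ are exchanged. Its Taylor expansion therefore has the form
$$\Gamma=(1-2h)\big[\Delta+\beta(V_{ii}-V_{jj})\big]+O(\Delta^2+|V|^2).$$
By Lemma 1, at $V=0$ the ratio $\Gamma/((1-2h)\Delta)$ is positive and bounded away from zero for bounded $\Delta$. So if $|\Delta|$ exceeds a large multiple of $|V|$, both $\Gamma/(1-2h)$ and $\nu_i-\nu_j$ have the sign of $\Delta$. Otherwise the remainder above is $O(|V|^2)$, and the claim follows. ∎

Let $\nu_t$ be the vector $\nu$ for the posterior after round $t$. Let $S_{t+1}$ be the score (1) of round $t+1$ at $\hat\mu_t$, and put $\xi_{t+1}:=S_{t+1}-\mathbb E[S_{t+1}\mid\mathcal F_t]$.

**Lemma A.3.** *There is a closed ball $B$ such that, almost surely, for all large $t$ we have $\hat\mu_t\in B$, the eigenvalues of $tV_t$ lie in $[c,C]$, $V_{t+1}-V_t=O(t^{-2})$, and*
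$$\hat\mu_{t+1}-\hat\mu_t=-V_t\nabla W^\bullet_{a_t}(\hat\mu_t)+\eta_t,\qquad\eta_t=V_t\xi_{t+1}+O(t^{-2}\log t).\tag{5}$$
*Moreover, $\sum_{r\ge t}\eta_r=O(t^{-1/3})$ almost surely.*

*Proof.* In the notation of (1), Bayes' rule gives
$$V_{t+1}^{-1}=V_t^{-1}+e_ie_i^\top+\mathbf 1\{\text{continue}\}vv^\top,\qquad\hat\mu_{t+1}-\hat\mu_t=V_{t+1}S_{t+1}.$$
For any fixed $\mu$, it also gives
$$V_t^{-1}(\hat\mu_t-\mu)=V_0^{-1}(\hat\mu_0-\mu)+\sum_{r\le t}(\text{score of round }r\text{ at }\mu).\tag{6}$$
Let $N_i(t)$ count the rounds up to $t$ with both applicants from group $i$. Then $\operatorname{diag}(N_i(t))\le V_t^{-1}\le V_0^{-1}+CtI$ and $N_i(t)/t\to p_i^2$. This proves the claims about $V_t$. Taking $\mu=0$ in (6) and applying the strong law to $|X_1|+|X_2|$ gives $B$.

By Proposition 1 and Lemma A.2, $\mathbb E[S_{t+1}\mid\mathcal F_t]=-\nabla W^\bullet_{a_t}(\hat\mu_t)+O(1/t)$. Gaussian tails give $S_t=O(\sqrt{\log t})$, and (5) follows. The martingale $\sum_tt^{1/3}V_t\xi_{t+1}$ has summable conditional variances, so it converges. Summation by parts gives the last claim. ∎

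#### A1.5.2 Approaching the Steady States

Enlarge $B$ so that it contains the egalitarian belief. Let $\mathcal S$ be the compact set of beliefs in $B$ that are steady-state beliefs for identical groups.

**Lemma A.4.** *For every open $N\supset\mathcal S$ there is $\epsilon>0$ such that, if $|\mu^\bullet|<\epsilon$, then almost surely $\hat\mu_t\in N$ for all large $t$.*

*Proof.* Fix a path on which Lemma A.3 holds. Place round $t$ at time $\sum_{r<t}1/r$. Interpolate $\hat\mu_t$ and $tV_t$ linearly, and $a_t$ by constants. Shift the time origin along any sequence tending to infinity. By Lemma A.3 and the Arzelà-Ascoli theorem, along a subsequence the first two processes converge locally uniformly to limits $x(\cdot)$ and $P(\cdot)$. Along a further subsequence, the third converges weak-$*$ to some $a(\cdot)$.

Since $W_a^\bullet$ is linear in $a$, (5) gives $\dot x=-P\nabla W_a^\bullet(x)$ almost everywhere. By Lemma A.2, $a$ is optimal at $x$ almost everywhere. Call $x$ a *limit curve*. All limit curves lie in $B$ and have a common deterministic Lipschitz constant $L$.

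At almost every time, $x_i=x_j$ implies $\dot x_i=\dot x_j$. At such times, the terms of $W_a(x)$ for a tied pair have the same time derivative under either order. Hence, almost everywhere,
$$\frac{d}{d\tau}W(x(\tau))=\nabla W_a(x)\cdot\dot x\le-c|\nabla W_a(x)|^2+C|\mu^\bullet|.$$
On a compact set $Y\subset B\setminus\mathcal S$, the norm $|\nabla W_a(x)|$ is bounded away from zero over optimal $a$. So for all small $|\mu^\bullet|$:

$(*)$ $W$ falls at a rate of at least $c_Y>0$ while a limit curve is in $Y$.

Let $d$ be the distance from $\mathcal S$ to $B\setminus N$, and apply $(*)$ to the points of $B$ at distance at least $d/2$ from $\mathcal S$. Along a limit curve that starts outside $N$, $W$ falls by at least $\delta:=c_Yd/(2L)$. So if $\hat\mu_t\notin N$ infinitely often, then
$$\limsup W(\hat\mu_t)-\liminf W(\hat\mu_t)\ge\delta.\tag{7}$$

The beliefs that induce a given weak order on the groups form a relatively open subset of a linear subspace. The restriction of $W$ to this set is smooth, and steady-state beliefs in it are critical points of the restriction. By Sard's theorem, the compact set $W(\mathcal S)$ has measure zero. We can thus choose finitely many nondegenerate closed intervals, disjoint from $W(\mathcal S)$, such that every open subinterval of $W(B)$ of length $\delta$ contains one of them. Take $\epsilon$ small enough that $(*)$ also holds on their preimage in $B$.

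Under (7), $W(\hat\mu_t)$ crosses one of these intervals $[w,w']$ upward infinitely often. Shift the origin to the last visit to $w$ in each crossing. This gives a limit curve on which $W$ starts at $w$ and remains in $[w,w']$ for a positive length of time. That contradicts $(*)$. ∎

#### A1.5.3 Learning under a Fixed Ranking

**Lemma A.5.** *Almost surely, if $\hat\mu_t$ eventually stays in a compact subset of $D_\succ$, then $a_t$ eventually equals $\succ$ and $\hat\mu_t$ converges to a critical point of $f:=W_\succ^\bullet$.*

*Proof.* The first claim follows from Lemma A.2. Put $y_t:=\hat\mu_t+\sum_{r\ge t}\eta_r$ and $d_t:=|\nabla f(y_t)|+t^{-1/3}$. By (5),
$$y_{t+1}-y_t=-V_t\big[\nabla f(y_t)+O(t^{-1/3})\big].$$
Hence $f(y_{t+1})\le f(y_t)-c|\nabla f(y_t)|^2/t+O(t^{-5/3})$. For a large enough path-dependent $C'$, the sequence $\Lambda_t:=f(y_t)+C't^{-2/3}$ eventually satisfies $\Lambda_t-\Lambda_{t+1}\ge cd_t^2/t$. So it decreases to a limit $\Lambda$.

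The function $f$ is real-analytic. Łojasiewicz's gradient inequality states that, on a compact set, there is $\alpha\in[1/2,1)$ with $|f-\Lambda|^\alpha=O(|\nabla f|)$ wherever $f$ is close enough to $\Lambda$. It follows that $(\Lambda_t-\Lambda)^\alpha=O(d_t)$. By concavity,
$$(\Lambda_t-\Lambda)^{1-\alpha}-(\Lambda_{t+1}-\Lambda)^{1-\alpha}\ge(1-\alpha)\frac{\Lambda_t-\Lambda_{t+1}}{(\Lambda_t-\Lambda)^\alpha}\ge c'\,\frac{d_t}{t}$$
for some $c'>0$. Thus $\sum_td_t/t<\infty$. So $y_t$ and $\hat\mu_t$ converge, and $\nabla f$ vanishes at the limit. ∎

**Lemma A.6.** *Let $U\subset D_\succ$ be compact, and suppose $f:=W^\bullet_\succ$ satisfies $f(x^*)<\min_{\partial U}f$ at some interior point $x^*$. Then with positive probability $\hat\mu_t\in U$ for all large $t$.*

*Proof.* Put $3\delta:=\min_{\partial U}f-f(x^*)$ and $\rho:=\min_ip_i^2/3$. Consider the event that $\min_iN_i(T)\ge2\rho T$, $\hat\mu_T\in U$, and $f(\hat\mu_T)<f(x^*)+\delta$.

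This event has positive probability for every large $T$. To see this, condition on a history of $T-n$ rounds that already meets the requirement on counts. Let the last $n$ pairs be $(1,1),\dots,(n,n)$, and use (6) with $\mu=x^*$. The $n$ first draws can be chosen to cancel all earlier terms, and the potential second draws can be chosen to make the last term of (1) zero. For all draws near these values, $\hat\mu_T$ is near $x^*$, whatever the stopping decisions.

Condition on this event. Let $\zeta$ be the first $t\ge T$ at which $\hat\mu_t\notin U$ or $\min_iN_i(t)<\rho t$. For large $T$ and $T\le t<\zeta$, we have $|V_t|\le1/(\rho t)$, the order rule is $\succ$, and $\mathbb E[|S_{t+1}|^2\mid\mathcal F_t]\le C$. The Hessian of $f$ is bounded and $\nabla f\cdot V_t\nabla f\ge0$, so
$$f(\hat\mu_{t+1})-f(\hat\mu_t)\le\nabla f(\hat\mu_t)\cdot V_t\xi_{t+1}+Ct^{-2}(1+|S_{t+1}|^2).$$
The following three events have conditional probability tending to one as $T\to\infty$.

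- All partial sums of the right side over $T\le t<\zeta$ are below $\delta$. This follows from Doob's and Markov's inequalities.
- Every step taken at these times is shorter than the distance from $\{\mu\in U:f(\mu)\le f(x^*)+2\delta\}$ to $\partial U$. The squared steps have expected sum $O(1/T)$.
- $\min_iN_i(t)\ge\rho t$ for all $t\ge T$. This follows from the strong law.

On their intersection, $\zeta=\infty$. ∎

#### A1.5.4 Ruling Out Ties

Now let the environment be reinforcing. Let $\mathcal S_0$ be the compact set of beliefs in $\mathcal S$ with a tie. By Proposition 2(i) and (4), there are a bounded open $N_0\supset\mathcal S_0$ and $c_1>0$ such that, for $\mu\in N_0$,
$$\gamma K(\mu_i)\ge c_1\text{ for all }i,\qquad|\nabla W_\succ(\mu)|\ge c_1\text{ for every ranking optimal at }\mu.\tag{8}$$
In particular, $N_0$ contains no point of $\mathcal S\setminus\mathcal S_0$. So $\mathcal S\setminus\mathcal S_0$ is a compact subset of $\bigcup_\succ D_\succ$.

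Apply Lemma A.4 to a thin neighborhood of $\mathcal S$, and recall that $\hat\mu_{t+1}-\hat\mu_t\to0$. For small $|\mu^\bullet|$, almost surely one of two things happens. Either $\hat\mu_t$ eventually stays in a compact subset of some $D_\succ$, or $\nu_t$ eventually stays in $N_0$. In the first case, Lemma A.5 gives part (i). I show that the second case has probability zero.

*Descent near ties.* Let $w(x,x'):=x^2/2+\int_0^{\gamma x+x'}R$ be the term of $W_a$ for an ordered pair. Uniformly on bounded sets, as $x'-x\to0$,
$$w(x,x')-w(x',x)=-\big(K(x)+o(1)\big)(x-x').$$
By (8) and Lemma 1, when two coordinates of a point in $N_0$ are close, the optimal order is the one with the smaller $w$.

By Lemma A.2, $a_t$ is optimal at $\nu_t$ except on pairs whose gap is $O(t^{-2})$. So $W_{a_t}(\nu_t)=W(\nu_t)+O(t^{-2})$. Any pair that $a_t$ misorders at $\nu_{t+1}$ has gap $o(1)$, so $W(\nu_{t+1})\le W_{a_t}(\nu_{t+1})$ for large $t$. Finally, $\nu_{t+1}-\nu_t=\hat\mu_{t+1}-\hat\mu_t+O(t^{-2})$. Writing $g_t:=\nabla W_{a_t}(\nu_t)$, Taylor's theorem and (5) give
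$$W(\nu_{t+1})\le W(\nu_t)-\frac{c|g_t|^2-C|\mu^\bullet|}{t}+g_t\cdot V_t\xi_{t+1}+O(t^{-2}\log t).\tag{9}$$
The last two terms have almost surely convergent sums.

*Transitive orders are frequent.* Call $t$ *regular* if $a_t$ is a ranking that is optimal at $\nu_t$. By (8), $|g_t|\ge c_1$ at large regular $t$.

Choose a constant $L'$ that exceeds all cutoffs used at large times. For $t=ln$, let $E_l$ be the event that rounds $t+1,\dots,t+n$ have the pairs $(1,1),\dots,(n,n)$ and that their vector $X$ of first draws lies in $[L',L'+1]^n$. These events are independent, and their common probability is at least some $c_2>0$ that does not depend on $\mu^\bullet$. On $E_l$ with $l$ large, all $n$ agents stop, so
$$V_{t+n}=(V_t^{-1}+I)^{-1},\qquad\hat\mu_{t+n}=\hat\mu_t+V_{t+n}(X-\hat\mu_t).$$

Each gap $\nu_{i,t+n}-\nu_{j,t+n}$ computed from these formulas is an affine function of $X$, with $\mathcal F_t$-measurable coefficients and a gradient of norm at least $c/t$. The vector $X$ has a bounded density. So the probability that $E_l$ occurs and some such gap is at most $t^{-3/2}$ in absolute value is $O(l^{-1/2})$. The sum of $1/l$ over these exceptional $l$ has finite expectation, and is therefore finite almost surely.

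For every other large $l$ at which $E_l$ occurs, Lemma A.2 shows that $t+n$ is regular. By the strong law,
$$\sum_{t\le T,\ t\text{ regular}}\frac1t\ \ge\ \Big(\frac{c_2}{n}-o(1)\Big)\log T.$$
Take $\epsilon$ so small that $C\epsilon<cc_1^2c_2/n$, with $c$ and $C$ as in (9). Summing (9) then gives $W(\nu_T)\to-\infty$, which is impossible because $\nu_T$ is bounded. This proves part (i).

For part (ii), recall from the proof of Proposition 2(ii) that the minimum of $W_\succ$ over the closure of $D_\succ$ is strictly below its minimum over $\partial D_\succ$. Choose $\bar w$ strictly between the two, and let $U:=\{\mu\in D_\succ:W_\succ(\mu)\le\bar w\}$. This compact set satisfies the hypothesis of Lemma A.6 when $\mu^\bullet=0$, and by continuity for all small $|\mu^\bullet|$. Lemmas A.5 and A.6 show that $\succ$ is the final ranking with positive probability. There are finitely many rankings, so one $\epsilon$ serves for all. ∎

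### A1.6 Proof of Proposition 5

Let $x^e:=(\mu^e,\dots,\mu^e)$. Proposition 3 and Lemma A.4 give $\hat\mu_t\to x^e$ almost surely, so all cutoffs converge to one value.

Divide (6) at $\mu=x^e$ by $t$. The left side tends to zero. By Proposition 1 and the strong law for martingales, the time average of $\nabla W_{a_t}(x^e)$ tends to zero as well. Since $Q(\mu^e)=0$,
$$\partial_iW_a(x^e)=2p_i\Big(1-2\sum_jp_ja_{ij}\Big)R((1+\gamma)\mu^e),$$
and the last factor is nonzero by Lemma A.1(b). So the time average of $\sum_jp_ja_{ij}$, the probability that a member of group $i$ goes first, tends to $1/2$. The limiting hiring probabilities of the two positions do not depend on the groups and sum to one. The strong law for martingales now gives both frequencies. ∎

### A1.7 Proof of Proposition 6

(i) Let $n_{i,t}$ be the number of qualities observed from group $i$ by round $t$, and let $Y_{i,t}$ be their sum. The decision to observe a quality is made before that quality is seen, so the successive observations from each group are i.i.d. standard normal. With $\gamma=0$, (6) gives $n_{i,t}\hat\mu_{i,t}=Y_{i,t}+O(1)$. Hence $\hat\mu_t\to0$, and all cutoffs converge to $-k$.

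On the event that a given ranking is followed eventually, $n_{i,t}/t$ converges to a deterministic $\ell_i>0$. The law of the iterated logarithm then gives
$$t(\hat\mu_{1,t}-\hat\mu_{2,t})=\frac{Y_{1,t}}{\ell_1}-\frac{Y_{2,t}}{\ell_2}+o\big(\sqrt{t\log\log t}\big).$$
The leading term is a sum of standard normal variables with bounded predictable coefficients. It can be represented as a Brownian motion sampled at times that grow linearly and have bounded gaps. It therefore takes values of order $\sqrt{t\log\log t}$ of both signs infinitely often. By Lemma A.2, the order of groups 1 and 2 changes infinitely often. So the event has probability zero.

(ii) Search is costly for every $\gamma$. Under the ranking $1\succ\dots\succ n$, expanding around $(\mu,\mu^\bullet,\gamma)=0$ gives
$$\frac{\partial_iW^\bullet_\succ(\mu)}{2p_i}=\big(1-u_i\Phi(k)\big)(\mu_i-\mu_i^\bullet)+\gamma u_i\phi(k)+O\big(|\mu|^2+|\mu^\bullet|^2+\gamma^2\big).$$
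The Hessian in $\mu$ at the origin is positive definite. By the implicit function theorem, for $\mu^\bullet=\gamma\theta$ and small $\gamma$ there is a nondegenerate local minimizer with $\mu_i=\gamma(\theta_i-b_i)+O(\gamma^2)$. It lies in $D_\succ$ for small $\gamma>0$. Apply Lemmas A.5 and A.6 to a small closed ball around it that contains no other critical point. ∎
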